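\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\st}{^{\star}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Var}{Var}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Exact Fixed-Time Tracking for Time-Varying Constrained Convex Optimization Problems Without Strong Convexity or Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The data of many optimization problems drift with time, and dynamical systems that follow the solution without error usually need a smooth and strongly convex objective function. This paper removes both requirements for inequality constrained time-varying (TV) convex problems with a Slater point and a unique minimizer. First, we show that a subgradient system with speed limit $K$ holds an exact primal-dual optimal pair throughout a bounded horizon, except on a set of measure $O(1/K)$. Next, we adapt the gain, using no constant of the problem, so that the total non-optimal time over the infinite horizon is at most a prescribed $T$ from every initial state. An additional problem-dependent, locally integrable gain makes the optimizer trajectory globally fixed-time stable. The data are convex semialgebraic functions of a map that is either analytic or of class $C^s$, with $s$ larger than the growth order $q$ of the objective. For $s<q$ we prove that exact tracking is in general impossible. Finally, we apply the results to the TV extended Fermat-Torricelli problem (eFTP) with unsquared distances.
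\end{abstract}

\section{Introduction}
Decisions in robotics, power networks and signal processing are often defined by an optimization problem whose objective function and constraints change while it is being solved \cite{Survey}. The solution of such a problem is a curve, called the optimizer trajectory. The task is to build a dynamical system whose state joins this curve and remains on it.

Gradient and primal-dual flows follow the optimizer trajectory up to an error proportional to its speed, provided that they are contracting \cite{Davydov,Vaquero}. Contraction can be enforced by regularization, which displaces the optimizer \cite{Vaquero}. In the absence of strong convexity, the discrete-time analysis in \cite{Kamijima} uses the gap in the objective value as its performance measure.

Prediction-correction systems remove the error by using time derivatives of the data and an inverse Hessian. Fazlyab et al.\ \cite{Fazlyab} obtain asymptotic tracking under inequality constraints with a logarithmic barrier. Romero and Benosman \cite{Romero} obtain tracking in a predefined time for locally strongly convex costs. The work closest to ours is that of Raveendran, Mahindrakar and Vaidya \cite{RMV}. They state local asymptotic stability of the optimizer trajectory for a projected primal-dual system \cite[Theorem 1]{RMV}, and fixed-time stability for a variant \cite[Proposition 1]{RMV}. Their standing assumptions include strong convexity, twice differentiability, linear independence of the active constraint gradients and strict complementarity. They leave the removal of the first two as a problem for future work.

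This paper makes the following contributions. We give a system that uses only constraint signs and subgradients at the current state, and we prove exact tracking without any of those four assumptions. Theorem~\ref{T1} bounds the non-optimal time by $O(1/K)$ at speed $K$. Theorem~\ref{T2} bounds it by a prescribed $T$ over the infinite horizon, with locally bounded speed and no tuning. Theorem~\ref{T3} gives global fixed-time stability with a problem-dependent gain. Strong convexity is replaced by growth of any order $q$ below the smoothness $s$ of the data, and Proposition~\ref{P1} shows that the threshold $s=q$ cannot be lowered. For analytic data no growth assumption is needed. We know of no earlier exact tracking result for this class of problems. The main step is an inequality saying that all sublevel sets around the optimizer move with a common integrable speed.

Several ingredients are borrowed. Switching multipliers go back to Korovin and Utkin \cite{Korovin}, finite-time convergence of normalized gradient flows was studied by Cort\'es \cite{Cortes}, and raising a gain until sliding occurs is standard in adaptive control \cite{Plestan}. Recent sliding-mode solvers for static problems appear in \cite{Diana,Hoteit}. Approximating smooth data by Taylor polynomials in order to use semialgebraic bounds is Yomdin's method \cite{Yomdin}. Differentiating along a curve of worst points is the argument of Kurdyka \cite{Kurdyka}, which Daniilidis and Drusvyatskiy \cite{DD} applied to definable moving sets. Our data need not be definable, so we apply it at every scale and sum the results. The principle that enough smoothness forces degenerate solutions to be absolutely continuous is known for roots of polynomials \cite{PR}. Our existence proof uses the energy argument for doubly nonlinear equations \cite{MRS}.

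\section{Notations and Math Preliminaries}
\subsection{Notations}
We write $\nm{\cdot}$ for the Euclidean norm, $|E|$ for the Lebesgue measure of $E\subset\R$, and $\Var$ for pointwise total variation. Absolutely continuous is abbreviated AC. For real $s>1$ and $d=\lceil s\rceil-1$, a map is of class $C^s$ if it is $d$ times differentiable and its derivatives of order $d$ are locally H\"older continuous with exponent $s-d$. The set $\Sgn(w)$ is $\{w/\nm w\}$ for $w\ne0$ and the closed unit ball for $w=0$. The set $H(u)$ is $\{0\}$, $[0,1]$ or $\{1\}$ according as $u<0$, $u=0$ or $u>0$.

Let $F(x,t)\in\R^\ell$ be continuously differentiable, with $\nabla_xF\in\R^{n\times\ell}$, and let $\sigma:\R^\ell\to\R$ be convex. For $\varphi=\sigma\circ F$ put
\[
\D\varphi(x,t)=\{(\nabla_xF\,\xi,\ \nabla_tF^\top\xi):\xi\in\partial\sigma(F(x,t))\}.
\]
If $\varphi$ is convex in $x$, the first components form its subdifferential $\partial_x\varphi$ \cite[Theorem 10.6]{RW}. Along an AC curve $x(t)$ we have, for almost every (a.e.) $t$,
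\begin{equation}\label{chain}
\tfrac{d}{dt}\varphi(x(t),t)=w^\top\dot x+p\quad\text{for all }(w,p)\in\D\varphi.
\end{equation}
Indeed, with $u(t)=F(x(t),t)$ and $\xi\in\partial\sigma(u(t))$, the function $\sigma(u(\cdot))-\xi^\top u(\cdot)$ is minimal at $t$. So \eqref{chain} holds wherever $x$ and $\sigma\circ u$ are differentiable. We also use that an AC function has zero derivative a.e.\ on each of its level sets.

\subsection{Fixed-time convergence}
We apply the notion of \cite{Polyakov} to a moving target.
\begin{definition}
A curve $x\st$ is globally fixed-time stable with settling time $T$ if solutions exist on $[t_0,\infty)$ for all $t_0\ge0$ and $x(t_0)\in\R^n$, and:
\begin{enumerate}
\item every solution satisfies $x(t)=x\st(t)$ for all $t\ge t_0+T$;
\item for all $t_0\ge0$ and $\epsilon>0$ there is $\delta>0$ such that $\nm{x(t_0)-x\st(t_0)}<\delta$ implies $\nm{x(t)-x\st(t)}<\epsilon$ for all $t\ge t_0$.
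\end{enumerate}
\end{definition}

\subsection{Semialgebraic functions}
A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A function is semialgebraic if its graph is. By the Tarski-Seidenberg theorem, this class is closed under definitions with real quantifiers. These include derivatives, subdifferentials, minima and lexicographically least minimizers. We use the following standard consequence of $C^1$ cell decomposition.

\begin{lemma}[{\cite[Chapters 3 and 7]{vdD}}]\label{Ltame}
Let $\phi(\theta,t)$ be a real semialgebraic function of a parameter vector $\theta$ and a scalar $t$. There is $N$ such that, for every $\theta$, the domain of $\phi(\theta,\cdot)$ is a disjoint union of at most $N$ points and open intervals, and $\phi(\theta,\cdot)$ is $C^1$ and monotone on each of these intervals.
\end{lemma}

We call the functions $\phi(\theta,\cdot)$ of one fixed family \emph{tame}, and use the word componentwise for vectors. Tame functions satisfy
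\begin{equation}\label{tame}
\int|\dot\phi|\,dt\le2N\sup|\phi|,\qquad \Var\phi\le4N\sup|\phi|,
\end{equation}
where the second bound concerns functions defined on an interval.

\section{Problem Statement}
For $t\ge0$ we study the problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x,t)\quad\text{s.t.}\quad g_i(x,t)\le0,\ i=1,\dots,m,
\end{equation}
with Lagrangian $L=f+\sum_{i=1}^m\lambda_ig_i$. We set $g_0=f$.

\begin{assumption}\label{A1}
For $i=0,\dots,m$, the function $g_i$ is convex in $x$ and equals $\sigma_i\circ F$. Here $F:\R^n\times\R_{\ge0}\to\R^\ell$ is continuously differentiable, and $\sigma_i:\R^\ell\to\R$ is convex and semialgebraic.
\end{assumption}

Smooth problems have this form with $F=(g_0,\dots,g_m)$. Other choices of $\sigma_i$ give Euclidean and $\ell_1$ norms, finite maxima and largest eigenvalues. The map $F$ need not be semialgebraic.

\begin{assumption}\label{A2}
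For each $t\ge0$, some point satisfies all constraints strictly, and \eqref{P} has exactly one minimizer $x\st(t)$.
\end{assumption}

Let $v(t)=f(x\st(t),t)$. The problem has \emph{growth of order} $q\ge1$ on an interval if there are $\mu,\rho>0$ such that
\begin{equation}\label{growth}
f(x,t)-v(t)\ge\mu\nm{x-x\st(t)}^q
\end{equation}
for all $t$ in the interval and all feasible $x$ with $\nm{x-x\st(t)}\le\rho$.

\begin{assumption}\label{A3}
At least one of the following holds.
\begin{enumerate}[(a)]
\item The problem has growth of order $q$ on bounded intervals, and $F$ is of class $C^s$ with $s>q$.
\item $F$ is real analytic in a neighbourhood of $\R^n\times\R_{\ge0}$.
\item $F=(g_0,\dots,g_m)$, all $\nabla_{xx}g_i$ and $\nabla_{xt}g_i$ are continuous, $\nabla_{xx}f\succeq\mu I_n$ with $\mu>0$, and the active constraint gradients at $x\st(t)$ are linearly independent for every $t$.
\end{enumerate}
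\end{assumption}

Cases (a) and (b) are the subject of this paper. They allow singular Hessians, kinks and non-unique multipliers. Case (c) is included to cover the setting of \cite{RMV}, where independence is assumed for almost all $t$ but used at every $t$ \cite[Lemma 3]{RMV}. A strongly convex problem with $C^s$ data, $s>2$, falls under (a) with no independence condition. No case requires strict complementarity. Assumptions \ref{A1}--\ref{A3} are in force in all lemmas and theorems below.

A pair $(x,\lambda)$ is primal-dual optimal at time $t$ exactly when it satisfies the Karush-Kuhn-Tucker (KKT) conditions
\begin{equation}\label{KKT}
0\in\partial_xL,\quad g_i\le0,\quad\lambda_i\ge0,\quad\lambda_ig_i=0\quad(1\le i\le m).
\end{equation}

\begin{lemma}\label{Lcont}
The curve $x\st$ is continuous. In case (b), the problem has growth of some finite order on each bounded interval.
\end{lemma}

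The proof is in Appendix~\ref{Acont}. Our estimates concern a bounded horizon $J=[0,t_f]$, on which (b) becomes an instance of (a) with $s=q+1$. In case (c), \eqref{growth} holds with $q=2$.

By Assumption~\ref{A2} and compactness, there are $\eta>0$ and a map $\hat x$ with finitely many values such that $g_i(\hat x(t),t)\le-\eta$ for $t\in J$ and $i\ge1$. Let $B$ be any closed ball that contains $\hat x(t)$ and the unit ball around $x\st(t)$ for all $t\in J$. Let $M\ge1$ bound $\nm w+|p|$ for all $(w,p)\in\D g_i$ on $B\times J$, $0\le i\le m$. Define
\begin{gather*}
a=\eta/\operatorname{diam}B,\qquad c_1=4M/a,\\
G=\sum_{i=1}^m\max\{0,g_i\},\qquad\Phi=f+c_1G,\qquad V=\Phi-v.
\end{gather*}
Then $\Phi=\sigma\circ F$, where $\sigma=\sigma_0+c_1\sum_{i\ge1}\max\{0,\sigma_i\}$ is convex and semialgebraic. The letter $C$ denotes positive constants that depend only on the problem, $J$ and $B$, and may change from line to line. The next lemma, proved in Appendix~\ref{Apen}, makes $V$ a candidate Lyapunov function.

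\begin{lemma}\label{Lpen}
For $t\in J$, the point $x\st(t)$ is the only minimizer of $\Phi(\cdot,t)$ on $\R^n$. The function $v$ is Lipschitz on $J$. For $x\in B\setminus\{x\st(t)\}$ and $w\in\partial_x\Phi(x,t)$,
\begin{equation}\label{loj}
\nm{x-x\st(t)}\le CV^{1/q},\qquad\nm w\ge V^{1-1/q}/C.
\end{equation}
\end{lemma}

Descent at speed $K$ lowers $V$ at the rate $K\nm w$, which may vanish to high order near $x\st$. It has to be compared with the drift $p-\dot v$ caused by the motion of the data. In case (a) we make this comparison at each of the scales
\[
h_j=2^{-j},\quad\delta_j=h_j^s,\quad r_j=\delta_j^{1/q},\quad\omega_j=\frac{\delta_j}{r_j},\quad\varepsilon_j=\frac{r_j}{h_j}.
\]
The condition $s>q$ says precisely that $\sum_j\varepsilon_j<\infty$.

\begin{lemma}\label{Lscale}
In case (a), $x\st$ is AC on $J$. Moreover, there are constants $C_0>0$ and $j_0$, and for each $j\ge j_0$ a function $v_j$ on $J$ and a function $\beta_j\ge0$ on $J$ minus a finite set, such that:
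\begin{enumerate}[(i)]
\item $|v-v_j|\le C_0\delta_j$ and $\int_J|\dot v-\dot v_j|\,dt\le C\varepsilon_j\omega_j$;
\item $\sup_j\beta_j\in L^1(J)$;
\item for every $K>0$, the set $\{\beta_j\le K\}$ is, up to finitely many points, a union of at most $C/h_j$ open intervals on which $v_j$ is $C^1$;
\item with $\alpha_j=2^{s+2}C_0\delta_j$, we have
\[
|p-\dot v_j(t)|\le\beta_j(t)\nm w
\]
whenever $\beta_j(t)$ is defined, $x\in B$, $(w,p)\in\D\Phi(x,t)$ and $\alpha_{j+1}/4\le V(x,t)\le3\alpha_j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Ldrift}
In all cases, $x\st$ is AC on $J$, and there is a nonnegative $\beta\in L^1(J)$ such that, for a.e.\ $t\in J$,
\begin{equation}\label{drift}
|p-\dot v(t)|\le\beta(t)\nm w
\end{equation}
for all feasible $x\in B\setminus\{x\st(t)\}$ and all $(w,p)\in\D\Phi(x,t)$. In case (a) we can take $\beta\ge\sup_j\beta_j$. In case (c), $\dot x\st$ is bounded and we can take $\beta$ constant.
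\end{lemma}

These lemmas are proved in Appendices \ref{Ascale} and \ref{Adrift}. Where $V$ is smooth, $|p-\dot v|/\nm w$ is the normal speed of its level set through $x$.

\section{Finite-Gain Tracking of Inequality Constrained TV Convex Optimization Problems}
This section has three steps:
\begin{itemize}
\item define a subgradient system with a speed limit;
\item show that it has solutions and that they become feasible;
\item bound the time they spend away from optimality.
\end{itemize}

The proposed system is
\begin{equation}\label{Dyn}
\begin{aligned}
\dot x&\in-k(t)\Sgn(w),\qquad w\in\partial_xL(x,\lambda,t),\\
\lambda_i&\in c(t)H(g_i(x,t)),\qquad i=1,\dots,m.
\end{aligned}
\end{equation}
The speed gain $k>0$ is locally integrable. The multiplier gain $c>0$ is a step function, meaning that it is piecewise constant with finitely many jumps on bounded intervals. A solution consists of a locally AC curve $x$ and measurable $\lambda,w$ that satisfy \eqref{Dyn} a.e. The right-hand side is not convexified, so the state moves at full speed whenever $w\neq0$, even along a kink or a constraint boundary. Our results hold for every solution.

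\begin{lemma}\label{Lexist}
For all $t_0\ge0$ and $x(t_0)\in\R^n$, system \eqref{Dyn} has a solution on $[t_0,\infty)$.
\end{lemma}

Appendix~\ref{Aexist} obtains this solution as a limit of solutions of systems that are continuous in $x$. To a solution we associate the set
\[
E=\{t:w(t)\ne0\ \text{ or }\ G(x(t),t)>0\}.
\]
For a.e.\ $t\notin E$ the conditions \eqref{KKT} hold. Thus $x(t)=x\st(t)$ and $\lambda(t)$ is a dual optimizer. The next lemma is proved in Appendix~\ref{Afeas}.

\begin{lemma}\label{Lfeas}
Consider a solution on a subinterval of $J$ with $c\ge c_1$. Then, a.e.,
\begin{equation}\label{fejer}
\tfrac d{dt}\nm{x-x\st}\le\nm{\dot x\st}.
\end{equation}
If also $k\ge c_1$ and $x(t)\in B$, then $\dot G\le-ak/4$ a.e.\ on $\{G>0\}$. In that case, for a.e.\ $t$ with $G=0$ there is $p$ such that
\begin{equation}\label{Phidot}
(w,p)\in\D\Phi(x,t),\qquad\tfrac d{dt}\Phi(x(t),t)=-k\nm w+p.
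\end{equation}
\end{lemma}

\subsection{Stability Analysis}
\begin{theorem}\label{T1}
For all $t_f,R>0$ there is $C$ with the following property. Consider any solution of \eqref{Dyn} on a subinterval of $[0,t_f]$ that starts at $t_0$, with $\nm{x(t_0)}\le R$ and $k(t),c(t)\ge K\ge C$. Then $x(t)$ is feasible for $t\ge t_0+C/K$, and
\[
|E|\le C/K.
\]
In case (c), $E\subset[t_0,t_0+C/K]$ up to a null set.
\end{theorem}

\begin{proof}
Start with any ball $B$ as above. For $K\ge c_1$, \eqref{fejer} gives $\nm{x(t)}\le R+2\max_J\nm{x\st}+\Var x\st$. Enlarge $B$ to contain all such points, and from now on use the constants of the enlarged ball. For $K$ large, Lemma~\ref{Lfeas} shows that $G$ reaches zero within time $C/K$ and stays zero. We work on the remaining time interval, where \eqref{Phidot} holds.

By Markov's inequality, the set $S=\{\beta+\nm{\dot x\st}>K/2\}$ has measure at most $C/K$. At a.e.\ $t\notin S$ with $V=0$ we have $\nm{\dot x}=\nm{\dot x\st}<k$, which forces $w=0$ and $t\notin E$. It remains to estimate $\{V>0\}\setminus S$.

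In case (c), $S$ is null for large $K$. Then \eqref{loj}, \eqref{drift} and \eqref{Phidot} give $\dot V\le-K\sqrt V/C$. Hence $V$ reaches zero within time $C/K$ and stays zero, which proves the theorem in this case.

In case (a), $V$ may increase on $S$, and we count the time spent in each band of values of $V$. We use the following fact. If $\psi$ is locally AC on an interval and $\dot\psi\le-\kappa<0$ a.e.\ on $\{b_1\le\psi\le b_2\}$, then
\begin{equation}\label{occ}
|\{b_1\le\psi\le b_2\}|\le(b_2-b_1)/\kappa.
\end{equation}
This follows by integrating the derivative of $\min\{b_2,\max\{b_1,\psi\}\}$.

On $\{V\ge\alpha_{j_0}\}$ we have $\nm w\ge1/C$ and $|p-\dot v|\le C$, so $\dot V\le-K/C$ for large $K$. Since $V$ is bounded on $B\times J$, this set has measure at most $C/K$ by \eqref{occ}.

Now fix $j\ge j_0$. Let $U$ be one of the at most $C/h_j$ intervals that Lemma~\ref{Lscale}(iii) provides for $\{\beta_j\le K/2\}$. On $U$ put $\psi(t)=\Phi(x(t),t)-v_j(t)$. By Lemma~\ref{Lscale}(i), $|\psi-V|\le\alpha_{j+1}/4$. Therefore
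\begin{align*}
\alpha_{j+1}<V\le\alpha_j\ &\Longrightarrow\ \alpha_{j+1}/2\le\psi\le2\alpha_j\\
&\Longrightarrow\ \alpha_{j+1}/4\le V\le3\alpha_j.
\end{align*}
Where the middle condition holds, \eqref{Phidot}, Lemma~\ref{Lscale}(iv) and \eqref{loj} give, a.e.,
\[
\dot\psi\le-(k-\beta_j)\nm w\le-K\omega_j/C.
\]
By \eqref{occ}, the set $U\cap\{\alpha_{j+1}<V\le\alpha_j\}$ has measure at most $C\delta_j/(K\omega_j)=Cr_j/K$. The intervals $U$ cover $J\setminus S$ up to a null set, because $\beta_j\le\beta$. Summing over $U$ and then over $j$,
\[
|\{0<V\le\alpha_{j_0}\}\setminus S|\le\sum_{j\ge j_0}\frac{Cr_j}{h_jK}=\frac CK\sum_{j\ge j_0}\varepsilon_j.
\]
The series converges, and the proof is complete.
\end{proof}

The order $1/K$ is optimal, since a state with speed at most $K$ needs time of this order to cover a fixed initial distance.

\section{Fixed-Time Convergence of Inequality Constrained TV Convex Optimization Problems}
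The constant in Theorem~\ref{T1} depends on the problem, the horizon and the initial state. To remove this dependence, choose $T>0$ and add a clock that runs only during non-optimal time:
\begin{equation}\label{Adapt}
\begin{gathered}
\dot\tau=-\mathbf 1_E(t),\quad\tau(t_0)=T,\quad\nu=\lfloor\log_2(T/\tau)\rfloor,\\
k=k_0(t)+4^\nu,\qquad c=c_0(t)+4^\nu.
\end{gathered}
\end{equation}
Here $k_0\ge0$ is locally integrable and $c_0\ge0$ is a step function. Both may be zero. The indicator $\mathbf 1_E(t)$ is read from the current values of $w$ and $G$. The system is defined while $\tau>0$, and its gains blow up if $\tau$ reaches zero. The next theorem excludes this in finite time.

\begin{theorem}\label{T2}
For all $T>0$, $t_0\ge0$ and $x(t_0)\in\R^n$, system \eqref{Dyn}, \eqref{Adapt} has a solution, and every solution extends to $[t_0,\infty)$ with $\nu$ bounded on bounded intervals. The pair $(x(t),\lambda(t))$ is exactly primal-dual optimal for all $t\in[t_0,\infty)$ outside a set of measure at most $T$. For $k_0=c_0=0$, the system uses no constant of the problem and $x$ is locally Lipschitz.
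\end{theorem}

\begin{proof}
Freeze $\nu$, apply Lemma~\ref{Lexist}, and restart when $\tau$ reaches $2^{-\nu-1}T$. This constructs or continues a solution, unless the switching times accumulate.

Suppose that along some solution they accumulate at $t_1<\infty$. Then each value $\nu=0,1,2,\dots$ is taken on an interval $I_\nu\subset[t_0,t_1)$, and $|E\cap I_\nu|=2^{-\nu-1}T$. For large $\nu$, inequality \eqref{fejer} applies with $J=[0,t_1]$. Hence $\nm x$ is bounded on $[t_0,t_1)$ by some $R$. Theorem~\ref{T1}, applied on $I_\nu$ with $K=4^\nu$, gives
\[
2^{-\nu-1}T\le C4^{-\nu}
\]
for all large $\nu$, with $C$ independent of $\nu$. This is impossible. Thus $\nu$ is bounded and $k$ is integrable on bounded intervals, so the solution extends to $[t_0,\infty)$. Since $|E\cap[t_0,t]|=T-\tau(t)<T$ for every $t$, we get $|E|\le T$. If $k_0=0$, then $\nm{\dot x}\le4^\nu$.
\end{proof}

A suitable choice of $k_0$ and $c_0$ confines all the non-optimal time to the initial transient.

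\begin{theorem}\label{T3}
There are a locally integrable function $\bar k$ and a step function $\bar c$, depending only on problem \eqref{P}, with the following property. If $k_0\ge\bar k$ and $c_0\ge\bar c$, then for every $T>0$ the curve $x\st$ is globally fixed-time stable for \eqref{Dyn}, \eqref{Adapt} with settling time $T$. Moreover, $\lambda(t)$ is a dual optimizer for a.e.\ $t\ge t_0+T$. In case (c), $\bar k$ can be taken to be a step function.
\end{theorem}

\begin{proof}
For each integer $N\ge1$, fix a ball $B$ for the horizon $[0,N]$, with its $c_1$, $V$ and $\beta$. On $[N-1,N)$ use these objects, and put
\[
\bar c=c_1,\qquad\bar k=c_1+\beta+\nm{\dot x\st}.
\]
In case (c), replace $\bar k$ by its essential supremum on that interval. Note that $k\ge\bar k+1$. While $x\in B$, Lemmas \ref{Lpen}, \ref{Ldrift} and \ref{Lfeas} give, a.e.,
\begin{equation}\label{two}
\begin{aligned}
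\dot G&\le-ak/4&&\text{if }G>0,\\
\dot V&\le-\nm w\le-V^{1-1/q}/C&&\text{if }G=0,\ V>0.
\end{aligned}
\end{equation}

\emph{Invariance.} If $x(t_1)=x\st(t_1)$, then $x\in B$ on a right neighbourhood of $t_1$. There \eqref{two} forces first $G=0$ and then $V=0$. The set $\{x=x\st\}$ is also closed, so it contains $[t_1,\infty)$.

\emph{Convergence.} By Theorem~\ref{T2}, solutions exist globally and $\tau(t_0+T)>0$. Hence $[t_0,t_0+T]\setminus E$ has positive measure, and $x(t_1)=x\st(t_1)$ for some $t_1\le t_0+T$. From then on $x=x\st$ and $\nm{\dot x}<k$ a.e. So $w=0$ and \eqref{KKT} holds a.e.

\emph{Lyapunov stability.} Let $t_0\in[N-1,N)$ and $0<\epsilon\le1$. Choose $t_2\in(t_0,N)$ with $\int_{t_0}^{t_2}\nm{\dot x\st}\,dt<\epsilon/2$. Suppose that $e_0=\nm{x(t_0)-x\st(t_0)}<\epsilon/2$. By \eqref{fejer}, the error stays below $\epsilon$ on $[t_0,t_2]$, so $x\in B$ there. Initially $G\le Ce_0$. By \eqref{two}, $G$ vanishes before $\int_{t_0}^tk$ exceeds $Ce_0$. This integral bounds both the elapsed time and the distance travelled. Since $V$ is Lipschitz, $V\le Ce_0$ at that moment, and $V$ vanishes after a further time of at most $Ce_0^{1/q}$. For small $e_0$ this happens before $t_2$, and the error is zero afterwards.
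\end{proof}

\begin{remark}
Theorem~\ref{T3} gives the stability conclusions of \cite{RMV} for the primal trajectory, globally and under weaker assumptions, for a different system. The multiplier is an algebraic variable here, and it is exactly optimal at almost every time after the transient. The functions $\bar k,\bar c$ are not given in closed form. Theorem~\ref{T2} is the statement that applies when they are unknown.
\end{remark}

The next result shows that the smoothness threshold cannot be lowered for any system with AC trajectories, whatever information or gains it uses.

\begin{proposition}\label{P1}
Let $1<s<q$. There is a problem \eqref{P} with $n=m=1$ and $f,g_1\in C^s$ that satisfies Assumptions \ref{A1} and \ref{A2}, has growth of order $q$ on $\R_{\ge0}$, and whose optimizer trajectory agrees with any locally AC function only on a null set.
\end{proposition}

\begin{proof}
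We make $x\st$ a Weierstrass function. Fix $\theta\in(s/q,1)$ and $b>1$, and put
\[
\kappa_j=b^{-\theta j},\quad W_j(t)=\sum_{i=0}^j\kappa_i\cos(b^it),\quad W=\lim_jW_j.
\]
Take $b$ so large that, for all $j$,
\begin{equation}\label{lac}
\sum_{i>j}\kappa_i\le\frac{\kappa_j}{16},\qquad\sum_{i<j}\kappa_ib^i\le\frac{\kappa_jb^j}{16\pi}.
\end{equation}
Let $\chi$ be an even convex $C^\infty$ function that vanishes on $[-1,1]$ and is affine with positive slope on $[2,\infty)$. Set $g_1=x-2$ and
\[
f(x,t)=\sum_{j\ge0}\kappa_j^q\,\chi\big((x-W_j(t))/\kappa_j\big).
\]
For $r\ge1$, the derivatives of order $r$ of $(x-W_j)/\kappa_j$ are $O(b^{jr})$, and $\chi^{(r)}$ is bounded. By the chain rule and interpolation, the $j$th term has $C^s$ norm $O(\kappa_j^{q-1}+\kappa_j^qb^{js})$ on bounded sets. This is summable since $\theta q>s$. Thus $f\in C^s$, and $f$ is convex in $x$.

By \eqref{lac}, $W(t)$ is feasible and $f(W(t),t)=0$. If $0<|x-W|\le1$, choose $j\ge1$ with $3\kappa_j\le|x-W|<3\kappa_{j-1}$. Then $|x-W_j|\ge2\kappa_j$, and
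\[
f\ge\chi(2)\kappa_j^q\ge\chi(2)(3b^\theta)^{-q}|x-W|^q.
\]
Hence $x\st=W$, with growth of order $q$.

Suppose that a locally AC function $x$ equals $W$ on a set $Z$ of positive measure. Let $t_0\in Z$ be a density point of $Z$ at which $x$ is differentiable. On at least one third of $[t_0,t_0+2\pi b^{-j}]$ we have $|\cos b^jt-\cos b^jt_0|\ge1/2$. At such times \eqref{lac} gives $|W(t)-W(t_0)|\ge\kappa_j/4$. For large $j$ one of these times lies in $Z$, so $\kappa_j/4\le|x(t)-x(t_0)|=O(b^{-j})$. This contradicts $\theta<1$.
\end{proof}

\subsection{Examples}
Let $f=x^4/4-x\sin t$ and $g_1=x-2$. This problem falls under case (b), and $x\st(t)=(\sin t)^{1/3}$. At each multiple of $\pi$ the Hessian at the optimizer vanishes and the optimizer has infinite speed. No locally Lipschitz curve equals $x\st$ on a half-line. Therefore the exceptional set in Theorem~\ref{T2} cannot in general be confined to a transient, and $\bar k$ in Theorem~\ref{T3} cannot in general be locally bounded.

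The numerical example of \cite{RMV} has $f=\frac12(x_1+\sin t)^2+\frac32(x_2+\cos t)^2$ and $g_1=x_2-x_1-\cos t$. Here $\nabla_xL=0$ exactly when
\begin{equation}\label{ray}
x=(\lambda-\sin t,\ -\lambda/3-\cos t),
\end{equation}
and the optimal multiplier is $\frac34\max\{0,\sin t-2\cos t\}$. Strict complementarity fails when $\tan t=2$, but case (c) applies. Every $\lambda\ge0$ gives a solution of \eqref{ray}, and large $\lambda$ give feasible ones. So $\nabla_xL=0$ does not characterize the optimal pair, contrary to \cite[Lemma 4]{RMV}. For this reason we use $V$ in place of the Lyapunov function $\frac12\nm{\nabla_xL}^2$, and our proofs rely on no result of that paper.

\section{Time-Varying Extended Fermat-Torricelli Problem: Tracking With Unsquared Distances}
Let $\Omega_i(t)$ be the closed ball with centre $o_i(t)$ and radius $R_i(t)>0$. The TV eFTP for these sets is
\begin{equation}\label{FTP}
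\begin{aligned}
\min_{X,X_1,\dots,X_m}\ &\sum_{i=1}^m\nm{X-X_i}\\
\text{s.t. }\ &\nm{X_i-o_i(t)}^2\le R_i(t)^2,\quad i=1,\dots,m.
\end{aligned}
\end{equation}
The objective is not differentiable. It is not strongly convex either, since a common translation of all points leaves it unchanged. In \cite{RMV} the distances are replaced by their squares, which in general changes the minimizer. Our results apply to \eqref{FTP} itself.

\begin{corollary}
Let $o_i$ and $R_i$ be real analytic. If \eqref{FTP} has a unique minimizer at every time, then Theorems \ref{T1}--\ref{T3} hold for it. The minimizer is unique whenever no straight line meets all the balls.
\end{corollary}

\begin{proof}
Let $F$ collect the vectors $X-X_i$ and the constraint functions, and let $\sigma_0$ be the sum of norms. The centres give a strictly feasible point, so case (b) applies. For the last claim, each optimal $X_i$ is the projection of $X$ onto $\Omega_i$, and $X$ minimizes the coercive convex function $\sum_i\operatorname{dist}(X,\Omega_i)$. Every line misses some $\Omega_i$, and along that line the term $\nm{X-o_i}-R_i$ is strictly convex. So the sum is strictly convex.
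\end{proof}

\section{Discussions and Future Work}
A subgradient system with finite gains can track a TV convex problem exactly when the objective is neither strongly convex nor differentiable. It suffices that the smoothness $s$ of the inner map exceed the growth order $q$, and for $s<q$ exact tracking is in general impossible. Apart from case (c), we have not decided the borderline $s=q$. The results concern ideal sliding motions in continuous time, and the constants that come from Lemma~\ref{Ltame} are not estimated. Explicit constants, time discretization and non-unique minimizers are left for further study.

\appendices
\section{Proof of Lemma \ref{Lcont}}\label{Acont}
Choose $\eta$ and $\hat x$ for a horizon $J$; this uses only Slater's condition and continuity of the data. By convexity, the point
\begin{equation}\label{repair}
y(x,t)=x+\frac{G(x,t)}{G(x,t)+\eta}\big(\hat x(t)-x\big)
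\end{equation}
is feasible at time $t$. Let $t_j\to t$ in $J$. Then $y(x\st(t),t_j)\to x\st(t)$. Suppose that $\nm{x\st(t_j)-x\st(t)}\ge\epsilon>0$ along a subsequence. For large $j$, the segment from $y(x\st(t),t_j)$ to $x\st(t_j)$ contains a point $z_j$ at distance $\epsilon$ from $x\st(t)$. It is feasible at time $t_j$, and $f(z_j,t_j)\le f(y(x\st(t),t_j),t_j)$. A limit point of $z_j$ is then a second minimizer at time $t$, a contradiction.

For case (b) we use the \L ojasiewicz inequality \cite[Theorem 6.4]{BM}: if $\phi_1,\phi_2$ are continuous subanalytic functions on a compact set and $\phi_1^{-1}(0)\subset\phi_2^{-1}(0)$, then $|\phi_1|\ge\mu|\phi_2|^q$ for some $\mu,q>0$. Bounded subanalytic sets are closed under projections, intersections and differences \cite{BM}. Hence the graph of $x\st$ over $J$ is subanalytic. Apply the inequality to $\phi_1=f-v$ and $\phi_2=\nm{x-x\st(t)}$ on the feasible pairs $(x,t)$ with $t\in J$ and $\phi_2\le1$. The exponent may be increased so that $q\ge1$.\qed

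\section{Proof of Lemma \ref{Lpen}}\label{Apen}
For $x\in B$, the feasible point $y$ of \eqref{repair} lies in $B$ and satisfies $\nm{x-y}\le G/a$. Since $f$ is $M$-Lipschitz in $x$ on $B$ and $c_1a=4M$,
\[
V(x,t)\ge f(y,t)-v(t)+\nm{x-y}.
\]
If $\nm{y-x\st}>\rho$, convexity gives $f(y,t)-v(t)\ge\mu\rho^q$. So \eqref{growth} extends to all feasible $y\in B$ with a smaller constant. As $B$ is bounded and $q\ge1$, we obtain $V\ge\nm{x-x\st}^q/C$ on $B$. The point $x\st(t)$ is interior to $B$, so by convexity it is the only global minimizer of $\Phi(\cdot,t)$. The function $v=\min_B\Phi$ is Lipschitz because $\Phi$ is. Finally, convexity gives $V\le\nm w\nm{x-x\st}\le C\nm wV^{1/q}$.\qed

\section{Proof of Lemma \ref{Lscale}}\label{Ascale}
\emph{Step 1: polynomial models.} Let $j\ge1$. Starting at $t=0$, begin a new interval each time the graph point $(x\st(t),t)$ first reaches distance $h_j$ from its position at the start of the current interval. By uniform continuity, this partitions $J$ into a finite number $N_j$ of intervals. We take them half-open, except for the last.

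Let $I$ be one of them, with left endpoint $t_I$. Let $D_I\subset B$ be the closed ball of radius $2h_j$ around $x\st(t_I)$. For $t\in I$, it contains the ball of radius $h_j$ around $x\st(t)$. Let $P$ be the Taylor polynomial of $F$ of degree $\lceil s\rceil-1$ at $(x\st(t_I),t_I)$. On $D_I\times I$,
\begin{equation}\label{taylor}
\nm{F-P}\le C\delta_j,\qquad\nm{\nabla_{(x,t)}(F-P)}\le C\delta_j/h_j.
\end{equation}
Since $\sigma$ is Lipschitz on bounded sets, $|\Phi-\sigma\circ P|\le C_0\delta_j$ there, for some $C_0>0$.

For $t\in I$, let $v_j(t)$ be the minimum of $\sigma(P(\cdot,t))$ on $D_I$, and let $y_j(t)$ be its lexicographically least minimizer. Then $|v-v_j|\le C_0\delta_j$ and $V(y_j,t)\le2C_0\delta_j$. By \eqref{loj},
\begin{equation}\label{yj}
\nm{y_j-x\st}\le Cr_j.
\end{equation}
The functions $v_j,y_j$ are tame on $I$. The parameters of the family are the coefficients of $P$, the centre and radius of $D_I$, and the endpoints of $I$. Below, $r_j,\delta_j,\omega_j$ and $K$ enter as further independent real parameters. The families, and hence the constants in \eqref{tame}, do not depend on $j$, $I$ or $K$.

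\emph{Step 2: the number of intervals.} Since $r_j/h_j\to0$, we can choose $j_0$ so that $\nm{y_j-x\st}\le h_j/8$ for $j\ge j_0$. Put $\Gamma_j=1+t_f+\Var y_j$, which is finite. Consider an interval of the $j$th or $(j+1)$th partition, other than the last. The graph points of $x\st$ at its endpoints are at least $h_j/2$ apart, so those of $y_j$ are at least $h_j/4$ apart. Hence
\[
N_j\le4\Gamma_j/h_j,\qquad N_{j+1}\le4\Gamma_j/h_j.
\]
The common refinement of the two partitions has at most $N_j+N_{j+1}$ intervals. On each of them $y_{j+1}-y_j$ is tame, and its norm is at most $Cr_j$ by \eqref{yj}. Using \eqref{tame} and adding the jumps between intervals,
\[
\Var(y_{j+1}-y_j)\le C(N_j+N_{j+1})r_j\le C\Gamma_j\varepsilon_j.
\]
Thus $\Gamma_{j+1}\le(1+C\varepsilon_j)\Gamma_j$. Since $\sum_j\varepsilon_j<\infty$, the $\Gamma_j$ are bounded, and
\begin{equation}\label{Nj}
N_j\le C/h_j.
\end{equation}
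In the same way, $\Var(v_{j+1}-v_j)\le C\delta_j/h_j$. Both bounds decay geometrically and $\delta_j/h_j=\varepsilon_j\omega_j$, so telescoping gives
\begin{equation}\label{var}
\Var(x\st-y_j)\le C\varepsilon_j,\qquad\Var(v-v_j)\le C\varepsilon_j\omega_j.
\end{equation}
This proves (i).

The curve $x\st$ is continuous and of bounded variation, so its derivative is a measure without atoms. Since $y_j$ is $C^1$ outside a finite set, \eqref{var} bounds the mass of the singular part of this measure by $C\varepsilon_j$ for every $j$. Hence $x\st$ is AC. Also $\int_J\nm{\dot x\st-\dot y_j}\,dt\le C\varepsilon_j$.

\emph{Step 3: subgradients as subgradients of a perturbed model.} Let $t\in I$, let $x$ and $(w,p)$ be as in (iv), and let $\xi\in\partial\sigma(F(x,t))$ generate $(w,p)$. By \eqref{loj}, $\nm{x-x\st}\le Cr_j$ and $\nm w\ge\omega_j/C$. After increasing $j_0$ we have $x\in D_I$. Put
\[
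\tilde w=\nabla_xP(x,t)\,\xi,\qquad\tilde p=\nabla_tP(x,t)^\top\xi.
\]
We have $\nm\xi\le C$. So by \eqref{taylor}, after increasing $j_0$ again,
\begin{equation}\label{close}
\nm{w-\tilde w}+|p-\tilde p|\le C\varepsilon_j\omega_j\le\nm w/2.
\end{equation}
Let $\zeta=F(x,t)-P(x,t)$. For a constant $C_1$ independent of $j$ and $I$, the triple $(x,\zeta,\xi)$ then satisfies
\begin{equation}\label{Z}
\begin{gathered}
\xi\in\partial\sigma(P(x,t)+\zeta),\quad\nm\xi\le C_1,\quad\nm\zeta\le C_1\delta_j,\\
\nm{x-y_j(t)}\le C_1r_j,\qquad\nm{\tilde w}\ge\omega_j/C_1,\\
|\sigma(P(x,t)+\zeta)-v_j(t)|\le C_1\delta_j.
\end{gathered}
\end{equation}
Let $Z(t)$ be the set of all triples satisfying \eqref{Z}. It is compact, and its definition is semialgebraic and no longer involves $F$.

\emph{Step 4: the curve of worst points.} At interior points of $I$ where $y_j$ and $v_j$ are differentiable, define
\[
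\gamma_j(t)=\max_{(x,\zeta,\xi)\in Z(t)}\frac{|\tilde p-\dot v_j+\tilde w^\top\dot y_j|}{\nm{\tilde w}},
\]
with $\gamma_j(t)=0$ if $Z(t)$ is empty. Where $Z(t)$ is nonempty, let $(\bar x(t),\bar\zeta(t),\bar\xi(t))$ be the lexicographically least maximizer, and put
\[
\phi(t)=\sigma\big(P(\bar x(t),t)+\bar\zeta(t)\big)-v_j(t).
\]
All these functions are tame, so they are differentiable at all but finitely many points of their domain. There the argument for \eqref{chain} gives
\[
\dot\phi=\tilde w^\top\dot{\bar x}+\tilde p+\bar\xi^\top\dot{\bar\zeta}-\dot v_j,
\]
with $\tilde w,\tilde p$ evaluated at the maximizer. Rearranging and using \eqref{Z},
\[
\gamma_j\le\nm{\dot{\bar x}-\dot y_j}+\frac C{\omega_j}\big(|\dot\phi|+\nm{\dot{\bar\zeta}}\big).
\]
The tame functions $\bar x-y_j$, $\phi$ and $\bar\zeta$ are bounded by $C_1r_j$, $C_1\delta_j$ and $C_1\delta_j$. Hence \eqref{tame} gives $\int_I\gamma_j\,dt\le Cr_j$, and \eqref{Nj} gives $\int_J\gamma_j\,dt\le C\varepsilon_j$.

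\emph{Step 5: conclusion.} Put $\beta_j=1+2\gamma_j+2\nm{\dot y_j}$. For $x$ and $(w,p)$ as in (iv), Step 3 yields
\[
|p-\dot v_j|\le|p-\tilde p|+(\gamma_j+\nm{\dot y_j})\nm{\tilde w}\le\beta_j\nm w.
\]
This is (iv). Statement (ii) follows from
\[
\sup_j\beta_j\le1+2\nm{\dot x\st}+2\sum_{j\ge j_0}\big(\gamma_j+\nm{\dot y_j-\dot x\st}\big),
\]
where the $j$th summand has integral at most $C\varepsilon_j$. Finally, the restriction of $v_j$ to $I\cap\{\beta_j\le K\}$ is tame. Lemma~\ref{Ltame} and \eqref{Nj} give (iii).\qed

\section{Proof of Lemma \ref{Ldrift}}\label{Adrift}
\emph{Cases (a) and (b).} If $V>\alpha_{j_0}$, then $\nm w\ge1/C$ and $|p-\dot v|\le C$. Otherwise $\alpha_{j+1}<V\le\alpha_j$ for some $j\ge j_0$, and $\nm w\ge\omega_j/C$. By Lemma~\ref{Lscale}(iv), inequality \eqref{drift} holds with
\[
\beta=C+\sup_j\beta_j+C\sum_{j\ge j_0}|\dot v-\dot v_j|/\omega_j.
\]
This function is integrable by Lemma~\ref{Lscale}(i) and (ii).

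\emph{Case (c).} Linear independence and a positive definite $\nabla_{xx}L$ make the KKT system strongly regular. Its solution is therefore locally Lipschitz in any parameter on which $\nabla_xL$ and the $g_i$ depend in a Lipschitz way \cite[Theorem 4.1 and Corollary 2.2]{Robinson}. Thus $x\st$ is Lipschitz on $J$.

Every element of $\D\Phi$ has the form $(w,p)=(\nabla_xL,\nabla_tL)(x,\lambda,t)$ with $\lambda_i\in c_1H(g_i(x,t))$. Since $0\in\partial_x\Phi(x\st,t)$, the unique multiplier $\lambda\st(t)$ is of this kind. Then \eqref{chain} gives $\dot v=\nabla_tL(x\st,\lambda\st,t)$ a.e. Strong convexity gives $\nm{x-x\st}\le\nm w/\mu$.

By compactness there is $\rho_1>0$ such that, for all $t\in J$,
\[
\Big\|\sum_iu_i\nabla_xg_i(x\st,t)\Big\|\ge\rho_1\nm u
\]
for every $u$ supported on $\{i\ge1:g_i(x\st,t)\ge-M\rho_1\}$. If $\nm{x-x\st}\le\rho_1$, then $\lambda-\lambda\st$ has such a support, and
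\[
\rho_1\nm{\lambda-\lambda\st}\le\nm{\nabla_xL(x\st,\lambda,t)}\le\nm w+C\nm{x-x\st}.
\]
If $\nm{x-x\st}>\rho_1$, then $\nm w>\mu\rho_1$, while $\lambda-\lambda\st$ is bounded. In both cases
\[
|p-\dot v|\le C(\nm{x-x\st}+\nm{\lambda-\lambda\st})\le C\nm w.
\]
So $\beta$ can be taken constant.\qed

\section{Proof of Lemma \ref{Lexist}}\label{Aexist}
By concatenation it suffices to treat an interval $[t_0,t_1]$ on which $c$ is constant. Let $\pi=\sigma_0+c\sum_{i\ge1}\max\{0,\sigma_i\}$, and let $\pi_\epsilon$ be its convolution with a nonnegative mollifier. The functions $\pi_\epsilon$ are smooth and convex. They converge to $\pi$ locally uniformly, and their gradients are locally bounded uniformly in $\epsilon\in(0,1]$. Put $\xi_\epsilon=\nabla\pi_\epsilon(F(x_\epsilon,t))$ and $w_\epsilon=\nabla_xF\,\xi_\epsilon$. By Carath\'eodory's theorem, the equation
\[
\dot x_\epsilon=-ku_\epsilon,\qquad u_\epsilon=w_\epsilon/\max\{\nm{w_\epsilon},\epsilon\}
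\]
has a solution on $[t_0,t_1]$ with the given initial state. Since $w_\epsilon^\top u_\epsilon\ge\nm{w_\epsilon}-\epsilon$,
\begin{equation}\label{energy}
\big[\pi_\epsilon(F(x_\epsilon,t))\big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\!\big(\nabla_tF^\top\xi_\epsilon-k\nm{w_\epsilon}+k\epsilon\big)dt.
\end{equation}

Along a sequence $\epsilon\to0$, we have $x_\epsilon\to x$ uniformly, and $u_\epsilon\to u$, $\xi_\epsilon\to\xi$ weakly-$*$ in $L^\infty$. Then $\dot x=-ku$ and $\nm u\le1$. Pass to the limit in $\pi_\epsilon(z)\ge\pi_\epsilon(F)+\xi_\epsilon^\top(z-F)$ for all rational $z$. This gives $\xi\in\partial\pi(F(x,t))$ a.e.

Let $w=\nabla_xF\,\xi$ and $p=\nabla_tF^\top\xi$. By \eqref{energy} and weak-$*$ lower semicontinuity of $\int k\nm w\,dt$, the increment of $\pi(F(x(t),t))$ over $[t_0,t_1]$ is at most $\int(p-k\nm w)\,dt$. By \eqref{chain} it equals $\int(p-kw^\top u)\,dt$. Since $w^\top u\le\nm w$ and $k>0$, we get $w^\top u=\nm w$ a.e. Hence $u\in\Sgn(w)$.

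By the sum and maximum rules for convex subdifferentials, $w\in\partial_xL(x,\lambda,t)$ for some $\lambda$ with $\lambda_i\in cH(g_i)$. The set of such $\lambda$ is compact and has closed graph in $(x,t,w)$, so $\lambda(t)$ can be chosen measurably.\qed

\section{Proof of Lemma \ref{Lfeas}}\label{Afeas}
We have $\sum_i\lambda_ig_i(x,t)=cG$. So for $x\ne x\st$, convexity and Lemma~\ref{Lpen} give
\[
w^\top(x-x\st)\ge f+cG-v\ge V>0.
\]
Thus $w\ne0$ and $(x-x\st)^\top\dot x\le0$, which proves \eqref{fejer}.

Now let $k\ge c_1$ and $x\in B$. Write $w=w_0+z$, where $z=\sum_{i\ge1}\lambda_iw_i$ and $(w_i,p_i)\in\D g_i$. Put $\Lambda=\sum_i\lambda_i$. Since $\lambda_i>0$ only if $g_i\ge0$, convexity gives $z^\top(x-\hat x)\ge\eta\Lambda$. Hence $\nm z\ge a\Lambda$. Since $\dot g_i=0$ a.e.\ on $\{g_i=0\}$, \eqref{chain} gives, a.e.,
\[
c\,\dot G=\sum_i\lambda_i\dot g_i\le z^\top\dot x+M\Lambda.
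\]
Suppose that $\Lambda\ge c_1$. Then $\nm z\ge4M$, so $w\ne0$ and
\[
z^\top w/\nm w\ge\nm w-M\ge\nm z-2M\ge a\Lambda/2.
\]
As $M\le ak/4$, it follows that $c\,\dot G\le-ak\Lambda/4$.

If $G>0$, then $\Lambda\ge c\ge c_1$, and so $\dot G\le-ak/4$. On $\{G=0\}$ we have $\dot G=0$ a.e., which forces $\Lambda<c_1$. Then $\lambda_i\in c_1H(g_i)$ for all $i$. Therefore $(w,p)\in\D\Phi$ with $p=p_0+\sum_i\lambda_ip_i$, and \eqref{Phidot} follows from \eqref{chain}.\qed

\end{document}
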